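# Self-organizing maps in one dimension: convex neighborhood functions have no metastable states for log-concave inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metastable states of Kohonen's one-dimensional feature map algorithm, that is, stationary states whose weights are distinct but not ordered. For uniform inputs and nearly constant neighborhood functions, Erwin, Obermayer and Schulten proved that a "convex" neighborhood function excludes such states. Their simulations suggested that convexity is necessary and sufficient even far from the constant case. We prove sufficiency for every convex neighborhood function with values in [0, 1], every chain length and every log-concave input density. Necessity fails, even for uniform inputs. If the *square* of the neighborhood function is convex, metastable states are absent for every input distribution with a finite mean, and no smaller positive power has this property for any chain of three or more neurons. Both sufficient conditions are cases of one criterion, which weighs the shape of the neighborhood function against a constant of the input distribution. Under strict convexity and uniform inputs, or strict convexity of the square and non-degenerate inputs in [0, 1], the expected time to leave a disordered configuration is at most of the order of the inverse learning step.

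## 1 Introduction

The self-organizing feature map (SOFM) algorithm of Kohonen (1982) adapts the weights of a lattice of neurons to a stream of input patterns. For a chain of neurons with scalar inputs, learning is successful when the weights increase or decrease along the chain. With a constant learning step this happens almost surely under broad conditions (Cottrell and Fort 1987; Erwin et al. 1992b; Bouton and Pagès 1993; Flanagan 1996). The proofs, however, wait for a favorable sequence of patterns. With a small step the weights mostly follow their average motion, and a disordered stationary state of this motion can hold them for a very long time. One would therefore like to know which neighborhood functions allow such *metastable states*.

The closest earlier result is that of Erwin et al. (1992a). They took uniform inputs and neighborhood functions $h=1-\lambda g$ with $\lambda\ll1$, and expanded the stationary weights in powers of $\lambda$. The expansion shows that all stationary states are ordered if $h$ satisfies a three-point inequality, which they named convexity. In this regime all weights lie within $\mathcal O(\lambda)$ of the center of the input interval. For general $h$ they reported, on the basis of simulations, that metastable states seem to be absent exactly when $h$ is convex. We will call this statement their conjecture.

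Later work, reviewed by Cottrell et al. (1998), gave a detailed picture of the algorithm after ordering. In particular, Benaïm et al. (1998) proved under a log-concavity assumption that each ordered configuration contains exactly one stationary state. Fort and Pagès (1996) proposed the absence of disorganized attracting states as a definition of "weak organization". Flanagan (1997) studied the configuration of the stationary state for a related algorithm whose stationarity equations are linear. To our knowledge, neither half of the conjecture has been decided in the literature.

In this paper we decide both halves, without expanding in a small parameter. Section 2 describes the algorithm and places convexity in a one-parameter family of conditions. In Sect. 3 we show that convexity excludes metastable states for all log-concave inputs, that convexity of $h^2$ excludes them for all inputs with a finite mean, and that convexity is not necessary for uniform inputs. We also construct metastable states which show in what sense the hypotheses are sharp. In Sect. 4 we bound, under stronger hypotheses, the time needed to leave a disordered configuration. The longer proofs are collected in the appendices.

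## 2 The one-dimensional SOFM algorithm

Consider a chain of $N\ge3$ neurons $s=1,\dots,N$ with real weights $w_s$. Patterns $v(t)$ are drawn independently from a probability distribution $\mu$ on the real line. We always assume that $\mu$ has a finite mean. We write $F$ for its distribution function and $P$ for its density, if it has one.

The *winner* $r(v)$ is the neuron whose weight is nearest to $v$. A pattern midway between two adjacent weights may be given to either neuron. The weights are updated by

$$w_s(t+1)=w_s(t)+\epsilon_t\,h(r(v(t)),s)\,[v(t)-w_s(t)],\tag{1}$$

with deterministic learning steps $0<\epsilon_t\le1$. Of the *neighborhood function* we require throughout that

$$h(r,s)=h(s,r),\qquad h(s,s)=1,\qquad 0\le h(r,s)<1\quad(r\ne s).\tag{2}$$

It need not be of the form $H(|r-s|)$.

A *state* is a vector of pairwise distinct weights, and its *configuration* is the set of states with the same order relations. The increasing and the decreasing configuration are called *ordered*. We leave out coinciding weights, since there the average motion depends on a convention for sharing a whole cell among several neurons.

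Following Erwin et al. (1992a), we call $h$ *convex* if

$$1+h(k,y)\le h(k,x)+h(x,y)\qquad\text{for all }k<x<y.\tag{3}$$

They require strict inequality, while we allow equality. Note that $H(|r-s|)$ satisfies (3) whenever $H$ is concave in the usual sense of analysis.

More generally, let $c\ge0$ and $Q(a,b)=a^2+2cab+b^2$. We call $h$ *$c$-convex* if

$$Q\big(1,h(k,y)\big)\le Q\big(h(k,x),h(x,y)\big)\qquad\text{for all }k<x<y,\tag{4}$$

and *strictly $c$-convex* if all these inequalities are strict. Thus 1-convexity is convexity of $h$, and 0-convexity is convexity of $h^2$. The identity

$$Q(p,q)-Q(1,\tau)=(pq-\tau)(pq+\tau+2c)-(1-p^2)(1-q^2)\tag{5}$$

shows that a $c$-convex function satisfies

$$h(k,y)<h(k,x)\,h(x,y)\qquad\text{for all }k<x<y.\tag{6}$$

Hence it decreases away from the winner, and $h(r,s)>0$ except possibly for $\{r,s\}=\{1,N\}$. By (5) and (6), it is also $c'$-convex for every $c'>c$.

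## 3 Metastable states

### 3.1 Stationary states and the input distribution

The average change of $w_s$ in one step, divided by the learning step, is the *force*

$$V_s=\int h(r(v),s)\,(v-w_s)\,\mathrm d\mu(v).\tag{7}$$

A state is *stationary* if all forces vanish. As in Erwin et al. (1992a), every stationary state that is not ordered is called *metastable*. A stationary state is *linearly stable* if all eigenvalues of the matrix $(\partial V_s/\partial w_r)$ have negative real parts. Our absence results exclude metastable states whatever their stability, and the metastable states we construct are all linearly stable.

If $h$ is $c$-convex, then in a stationary state $M_s=\int h(r(v),s)\,\mathrm d\mu$ is positive for every $s$. Otherwise $s$ would be an end of the chain and the opposite end would win almost every pattern. That end and its neighbor would then both have the mean of $\mu$ as their weight. We therefore have the familiar representation of the weights as averages,

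$$w_s=\frac1{M_s}\int h(r(v),s)\,v\,\mathrm d\mu(v).\tag{8}$$

The input distribution will enter through a single number. Suppose that $\mu$ has no atoms. Call a pair $(m,d)$ *admissible* if

$$0<d\,F(m)\le\int_{-\infty}^m(m-v)\,\mathrm d\mu(v)=\int_{-\infty}^mF(v)\,\mathrm dv.\tag{9}$$

This says that $d$ is at most the mean distance from $m$ of the patterns below $m$. Put

$$J(m,d)=\int_m^{m+d}(m+d-v)\,\mathrm d\mu(v)=\int_0^d[F(m+u)-F(m)]\,\mathrm du.\tag{10}$$

We define $\kappa(\mu)\in[0,\infty]$ as the least constant such that $J(m,d)\le\kappa\,dF(m)$ for all admissible pairs, both for $\mu$ and for its mirror image. It measures how abruptly probability can accumulate just beyond a tail. If $\mu$ has an atom we set $\kappa(\mu)=\infty$. We use the convention $0\cdot\infty=0$.

**Lemma 1.**

1. *If $\mu$ has a log-concave density, then $\kappa\le e-2<1$.*
2. *If $\mu$ is carried by a bounded interval on which $0<\inf P\le\sup P<\infty$, then $\kappa\le\sup P/(4\inf P)$.*
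3. *If $\mu$ has no atoms, $\nu>2$, and $F^{-1/\nu}$ and $(1-F)^{-1/\nu}$ are convex in the usual sense where they are finite, then*
$$\kappa\le K_\nu\equiv\Big(\frac{\nu-1}{\nu-2}\Big)^{\nu-1}-2.$$

These bounds are derived in Appendix B.

### 3.2 Absence of metastable states

Our main result is the following.

**Theorem 1.** *Let $N\ge3$, let $h$ satisfy (2) and be $c$-convex, and let $\mu$ have a finite mean. Suppose that either*

1. *$c\le1$ and $c\,\kappa(\mu)\le1$, or*
2. *$c\le7/2$ and $\mu$ is uniform on an interval.*

*Then every stationary state, with pairwise distinct weights, is ordered.*

The proof is given in Appendix A. In any disordered configuration we select three neurons and form a linear combination of their forces. Every pattern contributes to this combination with the same sign, except for patterns in one half of a single cell. The constant $c$ bounds the size of the adverse contributions, and $\kappa$ bounds their probability weight. Under the stated conditions the combination cannot vanish.

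To count the ordered stationary states we use a theorem of Benaïm et al. (1998), in the form given in Theorem 2 of Cottrell et al. (1998). Let $h=H(|r-s|)$, with $H$ non-increasing and $H(n+1)<H(n)$ for some $n<(N-1)/2$. Let $\mu$ satisfy the following condition:

(L) $\mu$ is carried by $[0,1]$ and has a density which is positive on $(0,1)$. Either $\ln P$ is strictly concave, or it is concave and $P(0+)+P(1-)>0$.

Then there is exactly one stationary state with $0<w_1<\dots<w_N<1$. The uniform distribution satisfies (L).

**Corollary 1.** *Let $h$ be convex. If the input density is log-concave, or is carried by a bounded interval on which $\sup P\le4\inf P$, there are no metastable states. If $h=H(|r-s|)$ and (L) holds, there are exactly two stationary states, one increasing and one decreasing.*

The first statement follows from Theorem 1 with $c=1$ and Lemma 1. For the second, $H$ is strictly decreasing by (6), and stationary weights lie in $(0,1)$ by (8). The quoted theorem therefore applies to the chain and to its reversal.

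Corollary 1 proves the sufficiency half of the conjecture. It also covers normal, exponential and moderately multimodal inputs. The case $c=0$ of Theorem 1 places no restriction on the shape of the input distribution.

**Corollary 2.** *If $h^2$ is convex, there are no metastable states for any input distribution with a finite mean. In particular there are none for any finite data set.*

Appendix B shows that the Gaussian function $H(n)=\exp(-n^2/\sigma^2)$ is strictly convex for $\sigma\ge0.641(N-1)$. Squaring it divides its width by $\sqrt2$. Hence a Gaussian of width $\sigma\ge0.907(N-1)$ falls under Corollary 2.

The second part of Theorem 1 refutes the necessity half of the conjecture.

**Corollary 3.** *Let $H(n)=2\rho^n-1$ with $2^{-1/(N-1)}\le\rho<1$. This neighborhood function violates (3) at every triple of neurons, but has no metastable states for uniform inputs.*

To see this, write $p,q,\tau$ for $h(k,x),h(x,y),h(k,y)$. Then $(1+p)(1+q)=2(1+\tau)$, and therefore

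$$1+\tau-p-q=pq-\tau=\tfrac12(1-p)(1-q)>0.$$

So (3) fails. For $c=3$, however, the right side of (5) equals

$$(1-p)(1-q)\big[\tfrac12(pq+\tau)+1-2\tau\big]\ge(1-p)(1-q)(1-\tau)>0.$$

Thus $h$ is 3-convex, and Theorem 1 applies.

### 3.3 Presence of metastable states

The next theorem shows that the square in Corollary 2 and the bound $c\kappa\le1$ in Theorem 1 cannot be relaxed.

**Theorem 2.** *A linearly stable metastable state exists in each of the following situations.*

1. *The function $h$ is positive and decreases away from the winner, and $h^2$ violates (3) at neurons $k<x<y$. The chain consists of these three neurons alone, and the input is a suitable positive density on $[0,1]$.*
2. *The chain has any length $N\ge3$, and $H(n)=(1-\theta\lambda n)^{1/\theta}$, where $0<\theta<2$ and $\lambda>0$ is sufficiently small. The input is a suitable positive density on $[0,1]$.*
3. *Numbers $0<c\le1$ and $1/c<K<\infty$ are given. The chain has three neurons and a suitable $c$-convex function $h$, not required to depend on $|r-s|$ only. The input is a suitable density with $\kappa(\mu)=K$.*

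The constructions are given in Appendix C.

Convexity of $h^2$ passes to every subchain obtained by deleting neurons and restricting $h$. Corollary 2 and the first part of Theorem 2 therefore give an exact characterization.

**Corollary 4.** *Let $h$ be positive and decrease away from the winner. Then $h^2$ is convex if and only if no subchain has a metastable state for any input distribution with a finite mean.*

In the second part of Theorem 2 the function $h^\theta$ is convex. So for every $N\ge3$ the exponent 2 in Corollary 2 is the smallest possible. For $1<\theta<2$ the function $h$ itself is strictly convex, and it is as close to a constant as we please. Some assumption on the inputs is thus needed in Corollary 1, even for very broad neighborhood functions.

## 4 Rate of escape from disordered configurations

Theorem 1 concerns the zeros of the forces. The combination of forces used in its proof is, however, the average velocity of a linear function of three weights. This lets us control the stochastic algorithm as well.

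Let $w(0)\in[0,1]^N$ be a disordered state. Define the *escape time* $T$ as the first $t$ at which $w(t)$ lies outside the configuration of $w(0)$. Put $D=\min_a\int|v-a|\,\mathrm d\mu(v)$, which is positive unless $\mu$ is a point mass.

**Theorem 3.** *Let $h$ be strictly $c$-convex with $c\le1$, and let $\mu$ be carried by $[0,1]$ with $D>0$. If $c>0$, assume also that $\mu$ has a density with $c\sup P\le2\inf P$ on $[0,1]$. Then*

$$\mathrm E\sum_{t<T}\epsilon_t\le\frac CD,$$

*where $C$ depends only on $h$ and $c$. In particular, $\mathrm E\,T\le C/(D\epsilon)$ for a constant step $\epsilon$, and $T$ is almost surely finite whenever $\sum_t\epsilon_t=\infty$.*

The proof is given in Appendix D. The theorem covers every strictly convex neighborhood function with uniform inputs. It also covers Gaussians of width at least $0.907(N-1)$ with any non-degenerate input distribution on $[0,1]$. For $c=0$ the linear function used in the proof does not decrease at any step before $T$, whichever patterns are presented.

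## 5 Summary and discussion

We have proved that a convex neighborhood function has no metastable states for log-concave inputs, however far it is from a constant. For uniform inputs convexity is more than is needed, and for arbitrary inputs it is not enough. The condition that works for all inputs with a finite mean is convexity of the square. For positive, decreasing neighborhood functions it is also necessary, if the conclusion is required of every subchain. These results support the advice of Erwin et al. (1992a) to begin learning with a Gaussian about as wide as the chain is long: at that width no scalar data set produces a metastable state.

Several questions remain. The constant $7/2$ in Theorem 1 and the Gaussian widths of Sect. 3.2 are sufficient, and we do not claim that metastable states appear just beyond them. Theorem 3 bounds each stay in a disordered configuration, but not the number of such stays. It therefore gives neither a bound on the full ordering time nor almost sure ordering with decreasing steps. Finally, our selection of three neurons relies on the linear order of both the chain and the input space, and does not carry over directly to higher dimensions.

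## Appendix A: proof that all stationary states are ordered

### A.1 Selection of three neurons

Reversing the chain and reflecting the input axis preserve the hypotheses of Theorems 1 and 3. They also preserve stationarity and orderedness.

**Lemma 2.** *Up to these two symmetries, every disordered configuration has neurons $k<x<y$ with $w_k<w_y<w_x$ such that, for all $r$,*

$$w_r<w_y\ \Rightarrow\ r\le k,\qquad\qquad w_r>w_x\ \Rightarrow\ r>y.\tag{11}$$

*Proof.* Fix a state in the configuration. Orient the chain so that the neuron with the smallest weight precedes the neuron with the largest. Choose $x<y$ so as to maximize $w_x-w_y$. The maximum is positive because the state is not increasing. By maximality, $w_r<w_y$ implies $r<x$, and $w_r>w_x$ implies $r>y$.

By our orientation, it cannot happen both that $w_y$ is the smallest weight and that $w_x$ is the largest. Applying the two symmetries together exchanges the roles of $x$ and $y$. So we may assume that $w_y$ is not the smallest weight. Let $k$ be the largest index with $w_k<w_y$. The resulting properties involve only order relations, so they hold throughout the configuration. ∎

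### A.2 Choice of coefficients

For $0\le b<1$ and $z\ge0$ we have $Q(0,b)<1\le Q(1,z)$, and $Q(a,b)$ is strictly increasing in $a\ge0$. Hence there is a unique $f_b(z)>0$ with $Q(f_b(z),b)=Q(1,z)$. For $a\ge0$,

$$Q(a,b)\ge Q(1,z)\iff a\ge f_b(z).\tag{12}$$

Explicitly,

$$f_b(z)=\sqrt{(z+c)^2+(1-c^2)(1-b^2)}-cb,\qquad f_b'(z)=\frac{z+c}{f_b(z)+cb}.\tag{13}$$

Thus $f_b''\ge0$ if $c\le1$, and $f_b''\le0$ if $c\ge1$. Also $f_b(b)=1$.

For the neurons of Lemma 2 put

$$q=h(x,y),\qquad\tau=h(k,y),\qquad p=f_q(\tau).$$

By (4) and (12), $0<p\le h(k,x)<1$. Define

$$\alpha=pq-\tau,\qquad\beta=q-p\tau,\qquad\gamma=1-p^2.\tag{14}$$

Since $Q(p,q)=Q(1,\tau)$, identity (5) gives $\alpha>0$. Clearly $\beta\ge\alpha$ and $\gamma>0$. We will use the four identities

$$\beta p-\gamma\tau=\alpha,\tag{15}$$

$$\beta-\gamma q=\alpha p,\tag{16}$$

$$\gamma-\beta q=\alpha(\tau+2c),\tag{17}$$

$$\gamma(p+cq)-\beta(\tau+c)=\alpha(q+cp).\tag{18}$$

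The first two follow by expanding (14). The equation $Q(p,q)=Q(1,\tau)$ reads $1+\tau^2-p^2=q^2+2c\alpha$, which gives (17). It also gives

$$\gamma p-\beta\tau=p(1+\tau^2-p^2)-q\tau=\alpha(q+2cp).$$

Subtracting $c$ times (16) yields (18).

### A.3 The contribution of a single pattern

For a pattern $v$ with winner $r$, let

$$L(v)=\alpha\,h(r,k)(v-w_k)+\beta\,h(r,x)(w_x-v)+\gamma\,h(r,y)(v-w_y).\tag{19}$$

Then $\int L\,\mathrm d\mu=\alpha V_k-\beta V_x+\gamma V_y$.

Let $w_j$ be the largest weight below $w_y$, so that $w_k\le w_j$. Put

$$m=\tfrac12(w_j+w_y),\qquad d=\tfrac12(w_y-w_j).$$

**Lemma 3.** *The following bounds hold in every state of the configuration, however midway patterns are assigned.*

(a) *If $w_r<w_y$, then $L(v)\ge\alpha\min(2d,\,w_y-v)$. If moreover $c\le1$, then $L(v)\ge2\alpha d$.*

(b) *If $r=y$ and $v\le w_y$, then $L(v)\ge-2c\alpha(w_y-v)$.*

(c) *If $w_y<v<w_x$, then $L(v)\ge0$.*

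(d) *If $v\ge w_x$, then $L(v)>S(v-w_x)$. Here $S\in[0,1]$ depends only on $h,c,k,x,y$, and $S>0$ if $h$ is strictly $c$-convex.*

These four cases cover all patterns.

*Proof.* (a) Here $v\le m$, and $r\le k$ by (11). Write $u=h(r,k)$ and $z=h(r,y)$, so that $0\le z\le\tau$. Condition (4) for the triple $r<x<y$ gives $h(r,x)\ge f_q(z)$. Since $w_k\le w_j$ and $w_x>w_y$,

$$L(v)\ge\alpha u(v-w_j)+\Gamma(z)(w_y-v),\qquad\Gamma(z)\equiv\beta f_q(z)-\gamma z.\tag{20}$$

By (15), $\Gamma(\tau)=\alpha$.

Let first $c\le1$. Then $\Gamma$ lies above its tangent at $\tau$, so (13) and (18) give

$$\Gamma(z)\ge\alpha\Big[1+(\tau-z)\frac{q+cp}{p+cq}\Big].\tag{21}$$

We also have $u\ge f_\tau(z)$. For $r<k$ this is (4) for the triple $r<k<y$, and for $r=k$ both sides equal 1. Since $f_\tau$ lies above its tangent at $\tau$,

$$1-u\le(\tau-z)\frac{\tau+c}{1+c\tau}.\tag{22}$$

The fraction in (21) is at least as large as the one in (22), because

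$$(q+cp)(1+c\tau)-(\tau+c)(p+cq)=(1-c^2)\beta\ge0.$$

Hence $\Gamma(z)\ge\alpha(2-u)$. Inserting this into (20) and using $w_y-v\ge d$, we obtain

$$L(v)\ge\alpha\,[\,2du+2(1-u)(w_y-v)\,]\ge2\alpha d.$$

Now let $c>1$. Using (17), (16) and (15) in turn,

$$\beta^2Q(\alpha/\beta,q)=\alpha^2+\beta q(2c\alpha+\beta q)\le\alpha^2+\beta q\gamma=\beta^2-\alpha(\beta p-\alpha)\le\beta^2.$$

Thus $Q(\alpha/\beta,q)\le Q(1,0)$. This means that $f_q(0)\ge\alpha/\beta$, or $\Gamma(0)\ge\alpha$. Since $\Gamma''\le0$ and $\Gamma(\tau)=\alpha$, we have $\Gamma\ge\alpha$ on $[0,\tau]$. By (20),

$$L(v)\ge\alpha\,[\,u(v-w_j)+w_y-v\,].$$

The bracket is at least $w_y-v$ if $v\ge w_j$, and at least $2d$ if $v\le w_j$.

(b) Here $v\ge m$, so $v-w_k\ge v-w_j\ge w_y-v$. Also $w_x-v\ge w_y-v$. By (17),

$$L(v)\ge(\alpha\tau+\beta q-\gamma)(w_y-v)=-2c\alpha(w_y-v).$$

(c) All three terms of (19) are non-negative.

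(d) By (11), either $r=x$ or $r>y$. In both cases $h(r,y)>0$, since neither $r$ nor $y$ equals 1. With $S_r=\alpha h(r,k)-\beta h(r,x)+\gamma h(r,y)$ we have

$$L(v)=S_r(v-w_x)+\alpha h(r,k)(w_x-w_k)+\gamma h(r,y)(w_x-w_y)>S_r(v-w_x).$$

By (16), $S_x=\alpha[h(k,x)-p]$. This lies in $[0,1]$ and is positive if $h$ is strictly $c$-convex. For $r>y$, (6) gives $h(r,x)<q\,h(r,y)$, and so by (17)

$$S_r>(\gamma-\beta q)\,h(r,y)\ge0.$$

Take for $S$ the smallest of these numbers $S_r$. ∎

### A.4 Proof of Theorem 1

Suppose that a disordered state is stationary. Then $\int L\,\mathrm d\mu=0$. By (8), the half-line $v\ge w_x$ has positive probability, and $L>0$ on it by Lemma 3(d).

If $c=0$, Lemma 3 gives $L\ge0$ everywhere, and we have a contradiction.

If $c>0$, the hypotheses imply that $\mu$ has no atoms. We claim that $(m,d)$ is admissible. By (8), $F(m)\ge F(w_j)>0$. Consider the integrand $h(r(v),j)(v-w_j)$ of $V_j$.

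- For $v<w_j$ it is at least $v-w_j$, because $h\le1$.
- For $w_j\le v<m$ it equals $v-w_j$, because $j$ is the winner.
- For $v>m$ it is non-negative.

We obtain a one-sided form of the centroid condition of Lloyd (1982),

$$0=V_j\ge\int_{-\infty}^m(v-w_j)\,\mathrm d\mu=dF(m)-\int_{-\infty}^m(m-v)\,\mathrm d\mu,$$

which is (9).

Under the first hypothesis of the theorem, Lemma 3 and the definition of $\kappa$ now give

$$0=\int L\,\mathrm d\mu>2\alpha\,[\,dF(m)-cJ(m,d)\,]\ge2\alpha\,dF(m)\,(1-c\kappa)\ge0,$$

a contradiction.

Under the second hypothesis we may take the interval to be $[0,1]$. The weights lie in $(0,1)$ by (8), and (9) reads $m\ge2d$. The first bound of Lemma 3(a), together with (b)–(d), gives

$$0=\int L\,\mathrm d\mu>\alpha\big[\,2d(m-d)+\tfrac32d^2-cd^2\,\big]\ge\alpha d^2\big(\tfrac72-c\big)\ge0,$$

again a contradiction. ∎

## Appendix B: bounds for input distributions and Gaussian functions

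*Proof of Lemma 1.* Each hypothesis is invariant under reflection, so it suffices to bound $J(m,d)$ for an admissible pair.

1\. The distribution function of a log-concave density is log-concave (Prékopa 1973). Hence there is $b\ge0$ with $F(m+u)\le F(m)e^{bu}$ for all real $u$. Integrating over $u<0$ and using (9) gives $bd\le1$. By (10),

$$J(m,d)\le dF(m)\int_0^1(e^s-1)\,\mathrm ds=(e-2)\,dF(m).$$

2\. We may assume that $m$ lies inside the interval, since otherwise $J=0$. For $u\ge0$ we have $F(m-u)\le\max(0,\,F(m)-u\inf P)$. Thus (9) gives $d\le F(m)/(2\inf P)$. Combine this with $J(m,d)\le\frac12d^2\sup P$.

3\. A supporting line of $F^{-1/\nu}$ at $m$ provides $b\ge0$ such that $F(m+u)\le F(m)(1-bu)^{-\nu}$ whenever $bu<1$. Now (9) gives $bd\le1/(\nu-1)<1$, and so

$$J(m,d)\le dF(m)\int_0^1\Big[\Big(1-\frac s{\nu-1}\Big)^{-\nu}-1\Big]\mathrm ds=K_\nu\,dF(m).\qquad∎$$

*Convexity of the Gaussian.* Fix $0<n\le N-1$ and let

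$$\phi(a)=H(a)+H(n-a)-1-H(n),\qquad0\le a\le n/2.$$

Then $\phi(0)=0$. For $0<a<n/2$, put $u=1-2a/n$. The derivative $\phi'(a)$ has the sign of $(n-a)H(n-a)-aH(a)$, which is the sign of

$$\frac1u\ln\frac{1+u}{1-u}-\frac{n^2}{\sigma^2}.$$

This expression decreases from $+\infty$ as $a$ increases from 0. So $\phi$ first rises and then possibly falls. It is therefore positive on $(0,n/2]$ provided that $\phi(n/2)>0$.

With $b=H(n/2)$ we have

$$\phi(n/2)=2b-1-b^4=(1-b)(b+b^2+b^3-1).$$

If $\sigma\ge0.641(N-1)$, then $b>0.544$, and the last factor is positive. ∎

## Appendix C: construction of metastable states

### C.1 Inputs with three clusters

Let $h$ be positive and $k<x<y$. In this subsection put $p=h(k,x)$, $q=h(x,y)$ and $\tau=h(k,y)$. Define

$$A=\frac{\tau+pq}{1-p^2},\qquad B=q+pA,\qquad\zeta_s=\frac{B\,h(s,x)-A\,h(s,k)}{h(s,y)}.$$

Substitution gives

$$\zeta_k=-1,\qquad\zeta_x=1,\qquad\zeta_y=\frac{q^2-\tau^2}{1-p^2}.\tag{23}$$

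Suppose that the $\zeta_s$ are distinct, that $\zeta_k$ is the smallest, that $\zeta_x$ is the largest, and that $\zeta_y$ is strictly the nearest to 0. We show that a linearly stable metastable state then exists.

Place masses proportional to $A/R$, $1$ and $B/R$ at the points $-R$, $0$ and $R$, and set

$$w_s^*=\frac{B\,h(s,x)-A\,h(s,k)}{h(s,y)+[A\,h(s,k)+B\,h(s,x)]/R}.$$

As $R\to\infty$ we have $w^*\to\zeta$. For large $R$ the three points therefore lie in the interiors of the cells of $k$, $y$ and $x$, respectively. Spread each mass uniformly over a short interval centered at its point.

For $w$ near $w^*$ the winners on these intervals do not change. Hence $V_s=-M_s(w_s-w_s^*)$ with positive constants $M_s$. So $w^*$ is stationary and linearly stable. It is disordered because $w_k^*<w_y^*<w_x^*$.

Finally, map the support affinely into $(0,1)$ and mix in a small amount of the uniform distribution on $[0,1]$. Near $w^*$ the forces are smooth in the weights and in the mixing parameter. By the implicit function theorem the state persists and remains linearly stable.

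*Proof of Theorem 2, part 1.* We have $\tau\le q$ and $p^2+q^2<1+\tau^2$. By (23), $0\le\zeta_y<1$, so the construction applies. ∎

*Proof of Theorem 2, part 2.* Take $(k,x,y)=(1,2,N)$ and put $n_0=N-2$. For $0\le n\le n_0$,

$$H(n_0-n)\,(\zeta_{2+n}-1)=A\,[H(1)H(n)-H(n+1)]+[H(n_0)H(n)-H(n_0-n)].$$

As $\lambda\to0$ with $N$ and $\theta$ fixed,

$$H(n)=1-\lambda n+\tfrac12(1-\theta)\lambda^2n^2+\mathcal O(\lambda^3).$$

Hence $A=1/\lambda+\mathcal O(1)$. The first bracket is $\theta\lambda^2n+\mathcal O(\lambda^3)$, and the second is $-2\lambda n+\mathcal O(\lambda^2)$. It follows that

$$\zeta_{2+n}=1-(2-\theta)\lambda n+\mathcal O(\lambda^2).$$

For small $\lambda$ we get $-1=\zeta_1<0<\zeta_N<\zeta_{N-1}<\dots<\zeta_2=1$, so the construction applies. ∎

### C.2 Inputs with a power-law tail

*Proof of Theorem 2, part 3.* The number $K_\nu$ is continuous in $\nu$. It tends to $\infty$ as $\nu\downarrow2$ and to $e-2$ as $\nu\to\infty$. Since $K>1$, we can choose $\nu>2$ with $K_\nu=K$. Let

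$$F(v)=F_0\Big(1-\frac v{\nu-1}\Big)^{-\nu}\qquad(v\le1).$$

Continue the density with the constant value $P(1)$ on $[1,1+l]$, and with zero beyond. Choose $l$ so that $P(1)l^2/2=KF_0$, and then $F_0$ so that the total mass is 1. Direct integration gives

$$\int_{-\infty}^0(v+1)\,\mathrm d\mu=0,\qquad\int_0^1(1-v)\,\mathrm d\mu=\int_1^\infty(v-1)\,\mathrm d\mu=KF_0.\tag{24}$$

Thus $(m,d)=(0,1)$ is admissible, and $\kappa\ge K$.

The slope of $F^{-1/\nu}$ is constant up to $v=1$ and continuous there. It increases on $[1,1+l]$ and then jumps up to zero. So $F^{-1/\nu}$ is convex. Since $P$ is non-decreasing up to $1+l$, the function $1-F$ is concave there, and $(1-F)^{-1/\nu}$ is convex. Lemma 1 now gives $\kappa=K$.

For small $p>0$ take

$$h(1,2)=p,\qquad h(1,3)=0,\qquad h(2,3)=q=\sqrt{1-(1-c^2)p^2}-cp.$$

Then $Q(p,q)=Q(1,0)$, so $h$ is $c$-convex. Also $q=1-cp+\mathcal O(p^2)$.

In the configuration $w_1<w_3<w_2$, put $m=(w_1+w_3)/2$ and $m'=(w_3+w_2)/2$. The forces are

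$$\begin{aligned}
V_1&=\int_{-\infty}^m(v-w_1)\,\mathrm d\mu+p\int_{m'}^\infty(v-w_1)\,\mathrm d\mu,\\
V_2&=p\int_{-\infty}^m(v-w_2)\,\mathrm d\mu+q\int_m^{m'}(v-w_2)\,\mathrm d\mu+\int_{m'}^\infty(v-w_2)\,\mathrm d\mu,\\
V_3&=\int_m^{m'}(v-w_3)\,\mathrm d\mu+q\int_{m'}^\infty(v-w_3)\,\mathrm d\mu.
\end{aligned}$$

These expressions define continuously differentiable functions on a full neighborhood of $p=0$, $w=(-1,1,1)$. By (24) they vanish at that point.

For $p=0$ we have $V_2-V_3=-(1-F(m))(w_2-w_3)$, and $V_1$ and $V_3$ do not depend on $w_2$. In the coordinates $(w_1,w_3,w_2-w_3)$ the Jacobian at our point therefore has the diagonal blocks

$$-\begin{pmatrix}F_0&0\\0&1-F_0\end{pmatrix}+\frac{P(0)}2\begin{pmatrix}1&1\\1&1\end{pmatrix}\qquad\text{and}\qquad-(1-F_0).$$

The first block is negative definite if $P(0)<2F_0(1-F_0)$. Since $P(0)=F_0\nu/(\nu-1)$, this requires $F_0<(\nu-2)/(2\nu-2)$. That inequality holds because

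$$F_0=F(1)\Big(\frac{\nu-2}{\nu-1}\Big)^\nu<\frac{\nu-2}{\nu-1}\cdot\frac1{K+2}.$$

The implicit function theorem gives a differentiable branch $w(p)$ of zeros. For small $p$ the eigenvalues of the Jacobian along it have negative real parts. Differentiating $V_2-V_3=0$ along the branch at $p=0$ and using (24), we find

$$(1-F_0)\,\frac{\mathrm d(w_2-w_3)}{\mathrm dp}=\int_{-\infty}^0(v-1)\,\mathrm d\mu+c\int_0^\infty|v-1|\,\mathrm d\mu=2F_0(cK-1)>0.$$

For small $p>0$ the zero thus lies in the configuration $w_1<w_3<w_2$, where the expressions above are the true forces. It is a linearly stable metastable state. ∎

## Appendix D: bound on the escape time

Apply Lemma 2 to the initial configuration, using $v\mapsto1-v$ as the reflection. The constant $S$ of Lemma 3 is positive. So is $h_0=\min_rh(r,x)$, because $1<x<N$. Let

$$\Phi=\alpha w_k-(\beta+S/2)\,w_x+\gamma w_y.$$

The weights stay in $[0,1]$, so $\Phi$ ranges over an interval of length less than 4. For $t<T$, the update rule (1) with pattern $v$ and winner $r$ gives

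$$\Phi(t+1)-\Phi(t)=\epsilon_t\big[L(v)+\tfrac12S\,h(r,x)(w_x-v)\big].$$

Let $\ell(v)$ equal $2\alpha d$ in case (a) of Lemma 3, $-2c\alpha(w_y-v)$ in case (b), and 0 otherwise. For $v<w_x$ we have $L\ge\ell$, and the added term is at least $\frac12Sh_0|v-w_x|$. For $v\ge w_x$ the whole bracket is at least $\frac12S(v-w_x)$, by Lemma 3(d). In all cases,

$$\Phi(t+1)-\Phi(t)\ge\epsilon_t\big[\ell(v)+\tfrac12Sh_0\,|v-w_x|\big].\tag{25}$$

If $c=0$, then $\ell\ge0$. If $c>0$, we use $m=w_j+d\ge d$ to obtain

$$\int\ell\,\mathrm d\mu=2\alpha\,[\,dF(m)-cJ(m,d)\,]\ge\alpha d^2\,(2\inf P-c\sup P)\ge0.$$

So before time $T$ the conditional expectation of the increment of $\Phi$, given the past, is at least $\frac12Sh_0D\,\epsilon_t$. Summing over $t<\min(T,n)$ and letting $n\to\infty$ gives

$$\mathrm E\sum_{t<T}\epsilon_t\le\frac8{Sh_0D}.$$

There are finitely many triples $(k,x,y)$ and two orientations of the chain. Take for $C$ the largest of the corresponding values of $8/(Sh_0)$. ∎
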